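\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Asymptotic Stabilization of Undamped Flexible Beams\\ by a Single Linear First-Order Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output stabilization is studied for a hinged Euler--Bernoulli beam carrying a spring-mass system and, more generally, for undamped systems with discrete spectrum, finitely many bounded actuators and finitely many sensors. No collocation is assumed. We construct one scalar linear differential equation with bounded time-varying coefficients that serves as a controller for all such systems whose large eigenvalues are simple and obey a prescribed, arbitrarily weak, lower bound on the gaps. The measurements are noise-free and may have an unknown constant delay. The closed loop is Lyapunov stable, and it is strongly asymptotically stable exactly when every mode is controllable and observable. A variant with one polynomially growing coefficient gives polynomial decay of regular solutions, under polynomial lower bounds on the gaps and modal coefficients. The gap condition holds for every uniform beam with an attached mass and cannot be dropped in general. For almost every placement of one shaker and one strain gauge, no finite-dimensional linear time-invariant controller stabilizes even a known beam.
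\end{abstract}

\section{Introduction}

If each actuator of an undamped structure is paired with a sensor of the conjugate velocity, negative feedback removes energy whatever the parameters are. This is lost when the sensors are placed elsewhere, measure another quantity, or report with a delay. A feedback that damps some of the infinitely many modes may then excite others. This effect is known as spillover.

We start from the model of Kalosha and Zuyev~\cite{KZ}. A beam of length $l$ carries $k$ piezo actuators and, at $l_0\in(0,l)$, a shaker of mass $m>0$ and stiffness $\varkappa>0$. Its deflection satisfies
\begin{equation}\label{beam}
\begin{gathered}
\rho\ddot w+EIw''''=\sum_{j=1}^k\psi_j''(x)M_j,\qquad x\in(0,l)\setminus\{l_0\},\\
w=w''=0\quad\text{at }x=0\text{ and }x=l,\\
(m\ddot w+\varkappa w)|_{x=l_0}=EI\big(w'''|_{x=l_0-0}-w'''|_{x=l_0+0}\big)+F,
\end{gathered}
\end{equation}
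with $w,w',w''$ continuous at $l_0$. Here $E,I,\rho$ are positive constants, $\psi_j''\in L^2(0,l)$, and the control is $u=(F,M_1,\dots,M_k)^T$. As in~\cite{ZK}, we use strain gauges at points $l_1,\dots,l_q\in(0,l)$. We also allow a delay $h\ge0$:
\begin{equation}\label{out}
y(t)=\big(w''(l_1,t-h),\dots,w''(l_q,t-h)\big)^T.
\end{equation}

The beam is stabilized in~\cite{KZ} by a dissipative state feedback. Stabilization from the measured output is left open in both~\cite{KZ} and~\cite{ZK}. We solve this problem with a controller of the form
\begin{equation}\label{ctrl}
\dot z=a(t)z+L(t)y,\qquad u=K(t)z,\qquad z(t)\in\R .
\end{equation}
{\em Our main result (Theorem~\ref{main} and Corollary~\ref{cor}) is that one choice of bounded functions $a,K,L$ stabilizes every beam \eqref{beam}, \eqref{out} whose modes are all controllable and observable.} These functions depend only on the numbers of inputs and outputs. They are independent of $E,I,\rho,l,m,\varkappa,\psi_j$, of the positions $l_0,\dots,l_q$, and of $h$.

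The idea is as follows. A discrete spectrum misses some interval near zero, so the free output can be predicted linearly without knowing the frequencies. The controller stores a prediction, applies a small trial input proportional to it, and acts in proportion to the prediction error that results. The signal passes through the plant twice, and on average the unknown signs and phases cancel.

Section~\ref{sec_rel} reviews earlier work. Section~\ref{sec_aux} contains the operator setting, the spectral properties of the beam and the prediction lemma. The controller is built in Section~\ref{sec_con} and analyzed in Section~\ref{sec_st}. Negative results are proved in Section~\ref{sec_neg}. The contributions are:
\begin{itemize}
\item a common linear first-order stabilizer for all undamped systems with controllable and observable modes whose large eigenvalues are simple and satisfy a prescribed gap bound (Theorem~\ref{main});
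\item polynomial decay of regular solutions when the gaps and modal coefficients have polynomial lower bounds and $a(t)$ may grow polynomially (Theorem~\ref{rate});
\item proofs that a finite-dimensional linear controller must in general depend on time, and that the gap bound cannot be omitted even for locally Lipschitz nonlinear controllers with memory (Theorems~\ref{lti} and~\ref{nogap}).
\end{itemize}

\section{Related Work}\label{sec_rel}

Spillover was analyzed by Balas~\cite{Ba}. Gibson~\cite{Gi} showed that compact feedback cannot make an undamped infinite-dimensional oscillator exponentially stable. The classical theory of finite-dimensional compensators~\cite{Sch}, which assumes finitely many unstable modes, therefore does not apply to~\eqref{beam}.

Strong stabilization of passive systems by static output feedback is treated in~\cite{CW}, and decay rates for collocated damping in~\cite{CPSST}. For noncollocated sensors there are observer-based controllers; see~\cite{FP} for a recent general treatment. They contain an infinite-dimensional copy of the plant.

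For the beam~\eqref{beam}, the eigenvalues are studied in~\cite{KZB}, and observers for Galerkin approximations are designed in~\cite{ZK}.

Universal stabilization goes back to M\aa rtensson~\cite{Ma}. It was extended to a class of exponentially stabilizable and detectable infinite-dimensional systems by Logemann and M\aa rtensson~\cite{LM}; see also~\cite{LT}. Their controllers are nonlinear, and their hypotheses exclude~\eqref{beam}.

Linear periodic controllers can stabilize finite families of finite-dimensional plants~\cite{KPT}. The idea of using a probing input to let a linear controller multiply a signal by an unknown parameter appears in the work of Miller~\cite{Mi} on finite-dimensional plants. Our construction uses this idea, together with averaging in the spirit of Lie bracket methods for extremum seeking~\cite{GZE}. Predictability of signals with a spectral gap is classical. Lemma~\ref{pred} is a quantitative dual form of a uniqueness theorem of Levinson type~\cite{Le}.

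\section{Auxiliary Results}\label{sec_aux}

By a {\em plant} we mean a system
\begin{equation}\label{plant}
\dot\xi=A\xi+Bu,\qquad y(t)=C\xi(t-h),\qquad h\ge0,
\end{equation}
where $A$ is skew-adjoint with compact resolvent in a real Hilbert space $X$, $B\in\mathcal L(\R^p,X)$ and $C\in\mathcal L(X_1,\R^q)$. Here $X_1=D(A)$ has the graph norm $\|\cdot\|_1$, and $X_{-1}$ is its dual with pivot $X$. The motion is free for $t<0$.

For finite-energy solutions, $y$ is the distributional derivative of the continuous function $C\int_0^t\xi(s-h)\,ds$. In our controllers $a$ is piecewise constant, $K$ and $L$ are smooth, and the time axis has a locally finite partition into intervals on which $K=0$ or $L=0$. Hence \eqref{ctrl}, \eqref{plant} is solved interval by interval. The solution $(\xi,z)$ is unique and continuous, and on finite intervals it is a bounded linear function of the initial data.

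After complexification, $A=\sum_{\omega\in\Sigma}i\omega P_\omega$, where $\Sigma\subset\R$ is discrete and the $P_\omega$ are orthogonal projections of finite rank. Let $\Gamma:[0,\infty)\to[1,\infty)$ be nondecreasing. The plant is called {\em $\Gamma$-separated} if all but finitely many eigenvalues are simple and
\begin{equation*}
\inf\{\Gamma(|\omega|)\,|\omega-\omega'|:\ \omega,\omega'\in\Sigma,\ \omega\ne\omega'\}>0 .
\end{equation*}
Controllability and observability of all modes means that
\begin{equation}\label{H}
B^*v\ne0\quad\text{and}\quad Cv\ne0\qquad\text{for every eigenvector $v$ of $A$.}
\end{equation}

The beam is a plant with $p=k+1$. Its state is $\xi=(w,\dot w,\dot w(l_0))$ in $X=(H^2\cap H_0^1)\times L^2\times\R$, with
\[
\|\xi\|^2=\int_0^l(EIw''^2+\rho\dot w^2)\,dx+\varkappa w(l_0)^2+m\dot w(l_0)^2 .
\]
Its eigenvalues are $\pm i\omega_j$, where $\omega_j=\sqrt{EI/\rho}\,\mu_j^2$ and $0<\mu_1\le\mu_2\le\cdots$. We normalize the real mode shapes by $\int_0^l\rho W_j^2dx+mW_j(l_0)^2=1$.

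Put $l'=l-l_0$. The boundary conditions and the continuity of $W$ and $W''$ show that a mode shape has the form
\begin{equation}\label{W}
W(x)=\begin{cases}
r_1\sin\mu x+r_0\,\dfrac{\sinh\mu x}{\sinh\mu l_0},&x\le l_0,\\[2mm]
r_2\sin\mu(l-x)+r_0\,\dfrac{\sinh\mu(l-x)}{\sinh\mu l'},&x\ge l_0,
\end{cases}
\end{equation}
with $r_1\sin\mu l_0=r_2\sin\mu l'=:r$.

\begin{lemma}\label{spec}
For large $j$ the eigenvalues of the beam are simple, and
\[
\mu_{j+1}-\mu_j\asymp1,\qquad |r_1|\asymp|r_2|\asymp1,\qquad |r_0|\le|r|,\qquad |W_j(l_0)|\asymp|r|/\mu_j .
\]
In particular, every beam \eqref{beam} is $\Gamma$-separated with $\Gamma\equiv1$. For every mode shape, $W''$ has finitely many zeros. The mode shapes vanishing at $l_0$ are the multiples of $\sin(j\pi x/l)$ with $jl_0/l\in\mathbb Z$.
\end{lemma}

\begin{proof}
Let $\chi=\coth\mu l_0+\coth\mu l'$. The two remaining interface conditions are
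\begin{equation}\label{ic}
r_1\cos\mu l_0+r_2\cos\mu l'=-\chi r_0,\qquad(\varkappa-m\omega^2)(r+r_0)=2EI\mu^3\chi r_0 .
\end{equation}
For large $\mu$ the second one gives $r_0=-r/(1+\epsilon)$, where $\epsilon=2EI\mu^3\chi/(m\omega^2-\varkappa)\asymp1/\mu$. Thus $W(l_0)=r\epsilon/(1+\epsilon)$. The function $g(\mu)=\chi/(1+\epsilon)$ satisfies $g\to2$ and $dg/d\mu\to0$. The conditions on $r_1,r_2$ become
\[
r_1V(\mu)=-r_2e^{-i\mu l'},\qquad V(\mu)=e^{i\mu l_0}-g(\mu)\sin\mu l_0 .
\]
Here $|V|\asymp1$, since $V$ is the image of a unit vector under a bounded shear. A nonzero real solution exists exactly when $\Phi(\mu):=\mu l'+\arg V(\mu)\in\pi\mathbb Z$. It is then unique up to a factor, and $|r_1|\asymp|r_2|$. For large $\mu$,
\[
\frac{d\Phi}{d\mu}=l'+|V|^{-2}\Big(l_0+\frac{dg}{d\mu}\sin^2\mu l_0\Big)\asymp1,
\]
which gives the spacing. The hyperbolic terms in \eqref{W} have $L^2$-norm $O(|r_1|\mu^{-1/2})$, so the normalization gives $|r_1|\asymp1$.

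Now let $\mu$ be arbitrary. If $W''$ has infinitely many zeros, say in $[0,l_0]$, then $r_1=r_0=0$. Hence $r_2\sin\mu l'=r_2\cos\mu l'=0$ and $W=0$. Finally, if $W(l_0)=0$, then $W'''$ has no jump, so $W$ is a mode of the beam without the shaker. Conversely, such a mode with a node at $l_0$ satisfies \eqref{ic}.
\end{proof}

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. Fix a smooth function $\theta\not\equiv0$ supported in $[0,1]$ such that $0\le\theta\le1$ and
\begin{equation}\label{theta}
\Big|\int\theta(t)e^{st}dt\Big|\le c_0\,e^{\Re s-\sqrt{|\Im s|}},\qquad\Re s\ge0 .
\end{equation}
One can take a multiple of the infinite convolution of the uniform densities on $[0,\lambda_j]$, where $\lambda_j$ is proportional to $j^{-3/2}$ and $\sum\lambda_j=1$. For $n\ge2$ put
\[
\theta_n(t)=\theta(nt),\qquad\Omega_n=\{\omega\in\R:\ |\omega|\notin(1/n,3/n)\}.
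\]
Every plant satisfies $\Sigma\subset\Omega_n$ for large $n$. The next lemma replaces a future pulse by a past signal with almost the same transform on $\Omega_n$.

\begin{lemma}\label{pred}
Let $n\ge2$, $S\ge0$, $0<\delta\le1/2$ and $\alpha\ge1$. There exist $T>0$ and a real $f\in C_0^\infty(-T,0)$ such that
\[
|f(t)|+|\dot f(t)|\le e^{\alpha|t|},\qquad
\langle\omega\rangle\,|\hat f(\omega)-e^{-i\omega S}\hat\theta_n(\omega)|\le\delta\quad(\omega\in\Omega_n).
\]
Moreover, $\alpha$ can be chosen so that $\alpha+T$ is bounded by a fixed polynomial in $n$, $S$ and $\log(1/\delta)$.
\end{lemma}

\begin{proof}
The constants $c_i>0$ below are absolute. Let $\varphi=\theta_n(\cdot-S)$ and $0<\epsilon<1/2$. We first look for a complex $f_0\in L^\infty(-T,0)$ with
\begin{equation}\label{f0}
|f_0(t)|\le\epsilon e^{\alpha|t|},\qquad|\hat f_0-\hat\varphi|\le\epsilon\quad\text{on }\Omega_n .
\end{equation}
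Suppose that there is none. Apply the Hahn--Banach theorem in $C_0(\Omega_n)$ and use $\Omega_n=-\Omega_n$. We get a measure $\mathfrak m$ on $\Omega_n$ of total variation $1$ such that $Y(t)=\int e^{i\omega t}d\mathfrak m(\omega)$ satisfies
\begin{equation}\label{HB}
\epsilon+\epsilon\int_{-T}^0|Y(t)|e^{\alpha|t|}dt\le\Big|\int\varphi Y\,dt\Big|\le1 .
\end{equation}
The function
\[
\mathcal F(s)=\int_{-T}^0Y(t)e^{-st}dt+\int\frac{d\mathfrak m(\omega)}{s-i\omega}
=e^{sT}\int\frac{e^{-i\omega T}d\mathfrak m(\omega)}{s-i\omega}
\]
is holomorphic outside $i\Omega_n$. For $\Re s>0$ it equals $\int_{-T}^\infty Y(t)e^{-st}dt$. With $d(s)=\operatorname{dist}(s,i\Omega_n)$, the two formulas give
\[
|\mathcal F(s)|\le\frac1\epsilon+\frac1{d(s)}\quad(\Re s\le\alpha),\qquad|\mathcal F(s)|\le\frac{e^{T\Re s}}{d(s)} .
\]

Put $\sigma=1/(8n+8S)$ and $\Lambda=1/\epsilon+1/\sigma$. On the disc $|s-2i/n|\le1/(2n)$ we have $|\mathcal F|\le\Lambda$. On the left third of its boundary we have $|\mathcal F|\le\Lambda e^{-T/(4n)}$. By the two-constants theorem, $|\mathcal F|\le\Lambda e^{-c_1T/n}$ on the concentric disc of half the radius. That disc contains the segment $\Re s=\sigma$, $|\Im s-2/n|\le1/(8n)$.

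In the strip $\sigma\le\Re s\le\alpha$ we also have $|\mathcal F|\le\Lambda$. At a point with $\Re s=2\sigma$, the Poisson kernel of the left side of the strip is at least $\sigma e^{-4|v|/\alpha}/(2\alpha^2)$, where $v$ is the vertical distance. Therefore
\[
|\mathcal F(2\sigma+i\omega)|\le\Lambda\exp\big(-c_2T\sigma n^{-2}\alpha^{-2}e^{-4|\omega|/\alpha}\big).
\]
By \eqref{theta}, $|\int\varphi(t)e^{(2\sigma+i\omega)t}dt|\le2c_0n^{-1}e^{-\sqrt{|\omega|/n}}$. Use Parseval's identity on the line $\Re s=2\sigma$ and split the integral at $|\omega|=Q$. This gives, with $c_3\ge1$,
\[
\Big|\int\varphi Y\,dt\Big|\le c_3\Lambda\Big(e^{-\frac12\sqrt{Q/n}}+\exp\big(-c_2T\sigma n^{-2}\alpha^{-2}e^{-4Q/\alpha}\big)\Big).
\]
Choose
\begin{equation}\label{T}
\lambda=\log(4c_3\Lambda/\epsilon),\qquad Q=4n\lambda^2,\qquad T=\frac{\lambda n^2\alpha^2}{c_2\sigma}\,e^{4Q/\alpha}.
\end{equation}
The last bound is then $\epsilon/2$, contrary to \eqref{HB}. So \eqref{f0} is solvable for this $T$, and the real part of a solution is again a solution.

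Let $f$ be the convolution of a real solution $f_0$ with a standard mollifier supported in $(-\sqrt\epsilon,0)$. Then $f\in C_0^\infty(-T-1,0)$ and $|f|+|\dot f|\le c_4\sqrt\epsilon\,e^{\alpha|t|}$. On $\Omega_n$,
\[
\langle\omega\rangle|\hat f-\hat\varphi|\le c_4\sqrt\epsilon+\sqrt\epsilon\,\langle\omega\rangle^2|\hat\varphi|\le c_5n\sqrt\epsilon .
\]
It remains to take $\epsilon=c_6(\delta/n)^2$ with $c_6$ small. The polynomial bound follows from \eqref{T} with $\alpha=Q$.
\end{proof}

\section{Construction of the Controller}\label{sec_con}

We use the variable $\zeta(t)=e^{-tA}\xi(t)$, which is constant while $u=0$. For a real $f\in C_0^\infty(\R)$ put
\[
\Theta_f=\int f(t)e^{-tA}dt=\sum_\omega\hat f(\omega)P_\omega .
\]
Its norms $X\to X_1$ and $X_{-1}\to X$ equal $\sup_\Sigma\langle\omega\rangle|\hat f(\omega)|$. For $f=\theta_n$ they are bounded uniformly in $n$.

A {\em channel} is a pair of standard basis vectors $\mathbf e\in\R^p$, $\mathbf e'\in\R^q$. Put $b=B\mathbf e\in X$ and $c=C^*\mathbf e'\in X_{-1}$. The input $f(t)\mathbf e$ increases $\zeta$ by $\Theta_fb$. If $\zeta(t-h)$ is constant on the support of $f$, then
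\begin{equation}\label{meas}
\int f(t)\,\mathbf e'^Ty(t)\,dt=\langle\zeta,e^{hA}\Theta_fc\rangle .
\end{equation}
If $\zeta(t-h)$ is constant on $[t_1,t_2]$ and $\phi\in C^1[t_1,t_2]$, integration by parts gives
\begin{equation}\label{part}
\Big|\int_{t_1}^{t_2}\phi\,y\,dt\Big|\le\|C\|\big(2\|\phi\|_{L^\infty}+\|\phi\|_{L^1}+\|\dot\phi\|_{L^1}\big)\|\zeta\| .
\end{equation}

Let $Z=X\times\R$, $Z_1=X_1\times\R$ and $J(\zeta,z)=(\zeta,0)$. Operators on $X$ are extended by zero to $Z$. For operators, $O(\cdot)$ refers to the norm of $\mathcal L(Z,Z_1)$, which dominates the norms of $\mathcal L(Z)$ and $\mathcal L(Z_1)$. Implied constants may depend on the plant, but not on $n$, on the other design parameters, or on the starting time.

The controller is {\em idle} when $a=-1$, $K=0$ and $L=0$. We build two versions, called {\em bounded} and {\em fast}. In both, $|K|\le1$ and $|L|\le1$, and the coefficients do not depend on the plant.

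\begin{lemma}\label{step}
Let a channel and numbers $n\ge2$, $\tau\ge8n$, $0<\varepsilon\le n^{-7}$ be given. There are $T_0$ and coefficients $a,K,L$, idle outside $[-T_0,T_0]$, with the following property. Shift them by $t_*$ and use them on an interval containing $[t_*-T_0,t_*+T_0]$. For every plant with $\Sigma\subset\Omega_n$ and $h\le n$, the transition map of $(\zeta,z)$ over this interval is
\begin{equation}\label{stepmap}
J-\varepsilon\,\beta\beta^*\gamma\gamma^*+O(\varepsilon n^{-7}),
\end{equation}
where
\[
\beta=e^{-(t_*+\tau)A}\Theta_{\theta_n}b,\qquad\gamma=e^{-(t_*-h)A}\Theta_{\theta_n}c .
\]
For initial values $(\zeta,z)$ of norm at most $1$, we have $\|\zeta(t)-\zeta\|\lesssim n^{-7}$ and $|z(t)|\lesssim1$ throughout the interval.

In the fast version, $T_0+\sup|a|$ is bounded by a fixed polynomial in $n$, $\tau$ and $\log(1/\varepsilon)$. In the bounded version, $|a|\le1$ provided that $\varepsilon\le\varepsilon_0(n,\tau)$.
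\end{lemma}

\begin{proof}
Apply Lemma~\ref{pred} with $S=n+\tau$ and with the polynomial choice of $\alpha$. After a shift we get $g\in C_0^\infty(-T_1,-n)$ such that
\[
\langle\omega\rangle|\hat g-e^{-i\omega\tau}\hat\theta_n|\le n^{-7}\quad\text{on }\Omega_n .
\]
Put $\varepsilon_0=1/\max(1,\|g\|_{L^1},\|g\|_{L^\infty})$ and $\eta=n^{-7}\min(\varepsilon,\varepsilon_0)$. Apply the lemma again with $S=T_1$. We get $f\in C_0^\infty(-T_2,-T_1)$ such that
\[
|f(t)|+|\dot f(t)|\le e^{-\alpha(t+T_1)},\qquad\langle\omega\rangle|\hat f-\hat\theta_n|\le\eta n^{-7}\quad\text{on }\Omega_n .
\]
This time we take $\alpha=1$ in the bounded version and the polynomial choice in the fast version. Define the coefficients by the table below, and let the controller be idle elsewhere.
\[
\begin{array}{l|c|c|c|c}
\text{phase}&\text{interval}&a&L&K\\\hline
\text{prediction}&(-T_2,-T_1)&\alpha&-e^{\alpha(t+T_1)}f(t)\mathbf e'^T&0\\
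\text{trial}&(-T_1,0)&0&0&\eta g(t)\mathbf e\\
\text{comparison}&(0,1)&0&\theta_n(t)\mathbf e'^T&0\\
\text{amplification}&(1,\tau)&\frac{\log(\varepsilon/\eta)}{\tau-1}&0&0\\
\text{action}&(\tau,\tau+1)&0&0&\theta_n(t-\tau)\mathbf e
\end{array}
\]
Set $T_0=(1+\alpha)T_2+\tau+n+\log(n^7/\eta)$. If $\varepsilon\le\varepsilon_0$, then $\log(\varepsilon/\eta)=7\log n\le\tau-1$, so $|a|\le1$ in the bounded version. In the fast version, $T_1$ and $\log(1/\eta)$ are polynomially bounded, and hence so are $\alpha$, $T_2$ and $T_0$.

We follow initial values of norm at most $1$ through the phases. Vector errors are measured in $X_1$, and $\|\beta\|_1+\|\gamma\|\lesssim1$.

The first idle period is longer than $h$, so \eqref{meas} applies during the prediction. It is also so long that the initial value of $z$ contributes at most $\eta n^{-7}$ at the end of the prediction. At that moment $z$ equals
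\[
z_1=-\langle\zeta,\gamma\rangle+O(\eta n^{-7}).
\]
The trial changes $\zeta$ into $\zeta'=\zeta+\eta z_1\beta+O(\eta n^{-7})$. Its input stops at least $h$ before the comparison begins. After the comparison, $z$ therefore equals
\[
z_1+\langle\zeta',\gamma\rangle=-\eta\langle\beta,\gamma\rangle\langle\zeta,\gamma\rangle+O(\eta n^{-7}).
\]
Amplification turns this into $z_2=-\varepsilon\langle\beta,\gamma\rangle\langle\zeta,\gamma\rangle+O(\varepsilon n^{-7})$. Since $\eta\le\varepsilon n^{-7}$, the action produces
\[
\zeta'+z_2\beta=\zeta-\varepsilon\langle\beta,\gamma\rangle\langle\zeta,\gamma\rangle\beta+O(\varepsilon n^{-7}).
\]
The last idle period reduces $z$ to $O(\varepsilon n^{-7})$. As $\beta$ and $\gamma$ are real, this is \eqref{stepmap}.

During the trial and the action, $\zeta(t)$ moves in $X$ by at most $O(\eta\|g\|_{L^1}+\varepsilon)=O(n^{-7})$. To bound $z$ during the prediction, we integrate backward from its end. With time measured from $t_*$,
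\[
z(t)=e^{\alpha(t+T_1)}z_1+\int_t^{-T_1}e^{\alpha(t+T_1)}f(s)\,\mathbf e'^Ty(s)\,ds .
\]
The weight in the integral and its $s$-derivative are bounded by $e^{-\alpha(s-t)}$. Thus \eqref{part} gives $|z(t)|\lesssim1$. The same inequality covers the comparison. In the other phases $|z|$ is monotone.
\end{proof}

We call this piece of the controller a {\em step} with center $t_*$, lag $\tau$ and gain $\varepsilon$. A single step need not decrease the energy. An average of steps will produce the operator
\[
D_n=\sum_{\omega\in\Sigma}|\hat\theta_n(\omega)|^4H_\omega,\qquad H_\omega=(P_\omega B)(P_\omega B)^*(CP_\omega)^*(CP_\omega).
\]
Note that $D_n=O(1)$. If $i\omega$ is simple with unit eigenvector $v$, then
\begin{equation}\label{Hs}
H_\omega=|B^*v|^2|Cv|^2P_\omega .
\end{equation}
In general, $H_\omega$ acts on its eigenspace as a product of two positive semidefinite matrices. It is therefore diagonalizable with nonnegative eigenvalues~\cite[Corollary~7.6.2]{HJ}. These are positive under \eqref{H}.

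A $\Gamma$-separated plant has finitely many multiple eigenspaces. In each of them, declare a basis of eigenvectors of $H_\omega$ to be orthonormal. This gives equivalent norms on $X$ and $X_1$, which we call {\em adapted}. In these norms the operators $e^{-\sigma D_n}$, $\sigma\ge0$, are contractions, all diagonal in one orthogonal basis.

\begin{theorem}\label{stage}
Let $p,q,\Gamma$ be given. For each $n\ge2$ there is a finite sequence of steps, called stage $n$, with the following property. For every $\Gamma$-separated plant, all sufficiently large $n$ and any starting time, its transition map is
\begin{equation}\label{stagemap}
e^{-n^5D_n}J+O(n^{-2}).
\end{equation}
For initial values of norm at most $1$, at each time $t$ of the stage there is $\sigma\ge0$ such that
\begin{equation}\label{inter}
\|\zeta(t)-e^{-\sigma D_n}\zeta\|\lesssim n^{-2},\qquad|z(t)|\lesssim1 .
\end{equation}
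In the bounded version $|a|\le1$. In the fast version, the duration of the stage and $\sup|a|$ are bounded by a polynomial in $n\Gamma(n^2)$ that depends only on $p,q$.
\end{theorem}

\begin{proof}
Put $R=\lceil n\Gamma(n^2)\rceil$, $\kappa=R^{-34}$ and $N=R^{51}$. Let $\varrho\le n^{-7}$ be the reciprocal of an integer. A {\em round} consists of $pqN$ steps of gain $\varepsilon=\varrho/N$ that run cyclically through the $pq$ channels. Step $\nu$ has lag and center
\[
\tau_\nu=8n+\kappa\nu,\qquad t_\nu=t_0+2T\nu+\kappa\nu^2,\qquad1\le\nu\le pqN .
\]
Here $T$ is $n$ times the largest $T_0$ of these steps, so the steps do not overlap. The round occupies $[t_0+T,\,t_{pqN}+T]$, and stage $n$ consists of $n^5/\varrho$ consecutive rounds.

In the fast version take $\varrho=n^{-7}$. In the bounded version take $\varrho$ so small that $\varepsilon\le\varepsilon_0(n,\tau_\nu)$ for all $\nu$. The assertions on $a$ and on the duration follow from Lemma~\ref{step}.

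Fix a $\Gamma$-separated plant. For large $n$ we have $\Sigma\subset\Omega_n$ and $h\le n$, and the points of $\Sigma'=\Sigma\cap[-n^2,n^2]$ are at least $1/R$ apart. In particular, $\Sigma'$ has at most $3R^3$ points. We claim that
\begin{equation}\label{avg}
\frac1N\sum_{\nu=1}^{pqN}\beta_\nu\beta_\nu^*\gamma_\nu\gamma_\nu^*=D_n+O(n^{-7}).
\end{equation}
By \eqref{theta}, discarding the frequencies outside $\Sigma'$ changes both sides by $O(n^{-7})$. Fix a channel and $\omega,\omega',\omega''\in\Sigma'$. Along the $N$ steps of this channel,
\[
P_{\omega}\beta_\nu\beta_\nu^*P_{\omega'}\gamma_\nu\gamma_\nu^*P_{\omega''}
=e^{i(\omega''-\omega)t_\nu+i(\omega'-\omega)\tau_\nu}\,\mathcal E ,
\]
where $\mathcal E=O(1)$ does not depend on $\nu$. The indices $\nu$ form an arithmetic progression with difference $pq$. There are three cases.

If $\omega''\ne\omega$, the phase is quadratic along the progression. Its leading coefficient $\lambda$ satisfies $\kappa/R\le|\lambda|\lesssim\kappa R^2$. Van der Corput's estimate~\cite[Theorem~5.9]{Ti} states that, uniformly in real $\lambda'$,
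\[
\Big|\sum_{j=1}^Ne^{i(\lambda j^2+\lambda'j)}\Big|\lesssim N|\lambda|^{1/2}+|\lambda|^{-1/2}.
\]
So the mean of the phase factor is $O(R^{-16})$, whatever $T$ is.

If $\omega''=\omega\ne\omega'$, the phase is linear, and its slope obeys the same two bounds. Summing the geometric series gives a mean of size $O(R/(\kappa N))=O(R^{-16})$.

These two cases contain $O(R^9)$ triples, so they contribute $O(n^{-7})$. If $\omega=\omega'=\omega''$, all phases cancel, including the one due to $h$. The sum over the channels is then $|\hat\theta_n(\omega)|^4H_\omega$. This proves \eqref{avg}.

Multiply the maps \eqref{stepmap} and use \eqref{avg}. The transition map of a round is
\[
J-\varrho D_n+O(\varrho n^{-7}+\varrho^2)=e^{-\varrho D_n}J+O(\varrho n^{-7}).
\]
The operator $e^{-\varrho D_n}J$ is a contraction of $Z$ and $Z_1$ in the adapted norms. Hence $j\le n^5/\varrho$ rounds give $e^{-j\varrho D_n}J+O(n^{-2})$, which proves \eqref{stagemap}. The completed steps of an unfinished round change $\zeta$ by $O(\varrho)$. Together with Lemma~\ref{step}, this gives \eqref{inter}.
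\end{proof}

\section{Asymptotic Stability}\label{sec_st}

The controller \eqref{ctrl} runs the stages $n=2,3,\dots$ one after another. Its bounded version gives the main result.

\begin{theorem}\label{main}
Let $p,q\in\mathbb N$, and let $\Gamma:[0,\infty)\to[1,\infty)$ be nondecreasing. There exist a piecewise constant $a$ and smooth $K,L$, with $|a|,|K|,|L|\le1$, such that the following holds for every $\Gamma$-separated plant \eqref{plant}, with any delay $h\ge0$.
\begin{enumerate}
\item[(a)] There is a constant $M$, depending on the plant, such that all solutions of \eqref{ctrl}, \eqref{plant} satisfy
\[
\|\xi(t)\|+|z(t)|\le M\big(\|\xi(0)\|+|z(0)|\big),\qquad t\ge0 .
\]
\item[(b)] For every solution, $e^{-tA}\xi(t)$ converges in $X$ to a limit annihilated by all $H_\omega$.
\item[(c)] All solutions satisfy $\|\xi(t)\|+|z(t)|\to0$ if and only if \eqref{H} holds.
\end{enumerate}
\end{theorem}

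By \eqref{Hs}, part (b) says that a simple mode can persist only if no actuator drives it or no sensor sees it.

\begin{proof}
Let $(\zeta_n,z_n)$ be the state at the beginning of stage $n$, and put $U_n=e^{-n^5D_n}$. Theorem~\ref{stage} applies for all $n\ge n_0$. The earlier stages occupy a finite interval, on which the solution depends boundedly on the data. For $n\ge n_0$, a stage multiplies the adapted norm by at most $1+O(n^{-2})$. The product of these factors converges, and \eqref{inter} gives (a).

On an eigenvector of $H_\omega$ in the range of $P_\omega$, with eigenvalue $\lambda\ge0$, the operator $U_n$ acts as multiplication by
\begin{equation}\label{mult}
\exp\big(-n|\hat\theta(\omega/n)|^4\lambda\big).
\end{equation}
Since $\hat\theta(0)>0$, the products $U_{n-1}\cdots U_j$ converge strongly, as $n\to\infty$, to a projection $\Pi$ onto $\bigcap_\omega\ker H_\omega$. By \eqref{stagemap} and (a), a fixed solution satisfies
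\[
\|\zeta_n-U_{n-1}\cdots U_j\zeta_j\|\lesssim1/j\quad(n>j\ge n_0),\qquad z_n\to0 .
\]
Hence $\limsup_n\|\zeta_n-\Pi\zeta_j\|\lesssim1/j$. So $(\zeta_n)$ is a Cauchy sequence, and its limit lies in the range of $\Pi$. This limit is fixed by every $e^{-\sigma D_n}$, and \eqref{inter} gives (b).

Under \eqref{H} we have $\Pi=0$. Then $(\zeta_n,z_n)\to0$, and \eqref{inter} gives convergence at all times. Conversely, let $v$ be an eigenvector. If $B^*v=0$, then $|\langle\xi(t),v\rangle|$ is conserved. If $Cv=0$, the real and imaginary parts of $e^{tA}v$, with $z=0$, solve the closed-loop system. In either case some solution does not decay.
\end{proof}

\begin{remark}
Every plant with finitely many multiple eigenvalues is $\Gamma$-separated for some $\Gamma$. So each such plant satisfying \eqref{H} has a linear first-order stabilizer. This applies to membranes and plates with simple spectrum as well as to beams.
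\end{remark}

\begin{theorem}\label{rate}
Let $\Gamma$ grow at most polynomially. The fast version of the controller has $|K|,|L|\le1$ and polynomially bounded $a$, and it has properties {\rm(a)--(c)}. Moreover, there is $\delta=\delta(p,q,\Gamma)>0$ with the following property. Suppose that a $\Gamma$-separated plant satisfies, for some $s\ge1$,
\begin{equation}\label{poly}
|B^*v|\,|Cv|\gtrsim\langle\omega\rangle^{-s}\qquad\text{whenever }Av=i\omega v,\ \|v\|=1 .
\end{equation}
Then, for $\xi(0)\in D(A)$,
\begin{equation}\label{decay}
\|\xi(t)\|+|z(t)|\lesssim(1+t)^{-\delta/s}\big(\|\xi(0)\|_1+|z(0)|\big).
\end{equation}
\end{theorem}

\begin{proof}
The proof of (a)--(c) is unchanged. Stage $n$ begins no earlier than time $n-2$ and ends by time $O(n^d)$, where $d=d(p,q,\Gamma)$. In particular, $a$ is polynomially bounded.

Let $\|\xi(0)\|_1+|z(0)|\le1$. In each of the first $n_0$ stages the input is a finite combination of fixed $C_0^\infty$ functions, with bounded coefficients. Hence $\|\zeta_{n_0}\|_1\lesssim1$. Using \eqref{stagemap} in $Z_1$, we get $\|\zeta_n\|_1+|z_n|\lesssim1$ for all $n$.

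By \eqref{Hs} and \eqref{poly}, the multipliers \eqref{mult} with $|\omega|\le n^{1/(4s)}$ are at most $e^{-c\sqrt n}$, where $c>0$. The remaining part of $\zeta_n$ has $X$-norm $O(n^{-1/(4s)})$. Therefore $\|\zeta_{n+1}\|+|z_{n+1}|\lesssim n^{-1/(4s)}$. Now \eqref{inter} gives \eqref{decay} with $\delta=1/(4d)$.
\end{proof}

\begin{corollary}\label{cor}
Take either controller with $p=k+1$ and $\Gamma\equiv1$. For every beam \eqref{beam}, \eqref{out} and every $h\ge0$, the closed loop is Lyapunov stable. It is strongly asymptotically stable if and only if both of the following hold:
\begin{enumerate}
\item[(i)] whenever $j\in\mathbb N$ and $jl_0/l\in\mathbb Z$, some actuator has $\int_0^l\psi_i''(x)\sin(j\pi x/l)\,dx\ne0$;
\item[(ii)] no mode shape has $W''(l_1)=\dots=W''(l_q)=0$.
\end{enumerate}
If $l_0/l$ is irrational and not a Liouville number, then for almost every $l_1$ the fast controller gives \eqref{decay} for some $s$. This holds even with no piezo actuators and a single gauge.
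\end{corollary}

\begin{proof}
For a mode shape $W$ and the corresponding unit eigenvector $v$,
\[
2|B^*v|^2=W(l_0)^2+\sum_{i=1}^k\Big(\int_0^l\psi_i''W\,dx\Big)^2,\qquad2|Cv|^2=\omega^{-2}\sum_{i=1}^qW''(l_i)^2 .
\]
By Lemma~\ref{spec}, the beam is $\Gamma$-separated, and \eqref{H} is equivalent to (i) and (ii).

Let $l_0/l$ be irrational. Then no mode shape vanishes at $l_0$, so the spectrum is simple. For large $j$, both $\mu_jl_0$ and $\mu_jl$ lie within $O(|r|)$ of $\pi\mathbb Z$. Thus $|j_2l_0/l-j_1|\lesssim|r|$ for some integers $j_1$ and $j_2\asymp\mu_j$. If $l_0/l$ is not Liouville, then $|r|$, and hence $|W_j(l_0)|$, is bounded below by a negative power of $\mu_j$.

Let $x_1=l_1$ if $l_1<l_0$, and $x_1=l-l_1$ if $l_1>l_0$. By \eqref{W},
\begin{equation}\label{gauge}
W_j''(l_1)=-\mu_j^2\big(\tilde r_j\sin\mu_jx_1+O(e^{-\mu_j|l_1-l_0|})\big),\qquad|\tilde r_j|\asymp1,
\end{equation}
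where $\tilde r_j$ is the coefficient $r_1$ or $r_2$ of $W_j$. By the Borel--Cantelli lemma, for almost every $l_1$ we have $|\sin\mu_jx_1|\ge j^{-2}$ for all large $j$. Outside a countable set of $l_1$, no $W_j''(l_1)$ vanishes. This proves \eqref{poly}.
\end{proof}

\begin{remark}
The bounded controller does not destabilize an exponentially stable system with bounded $B,C$ and $h=0$. Indeed, since $T\ge nT_0$, it is idle outside a set of times of density zero. The closed-loop generator differs from $\operatorname{diag}(A,-1)$ only on this set, and by a bounded operator. Gronwall's inequality gives exponential decay.
\end{remark}

\section{Necessity of the Assumptions}\label{sec_neg}

The order of the controller in Theorem~\ref{main} is minimal. For the plant $\ddot w+w=u$, $y=w$, every static law $u=K(t)y$ preserves area in the phase plane.

The next theorem is a rigorous form of the familiar spillover obstruction. It shows that time dependence is needed even for one known beam.

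\begin{theorem}\label{lti}
Consider \eqref{beam}, \eqref{out} with $k=0$, $q=1$, $h=0$ and $l_0/l$ irrational. For almost every $l_1$, no finite-dimensional linear time-invariant output feedback makes all solutions tend to zero.
\end{theorem}

\begin{proof}
The transfer function of the beam at $i\omega$ is
\[
G(\omega)=\sum_jd_j\Big(\frac1{\omega_j-\omega}+\frac1{\omega_j+\omega}\Big),\qquad d_j=\frac{W_j(l_0)W_j''(l_1)}{2\omega_j}=O(1/j).
\]
For each of the two spans, choose a subsequence on which $\tilde r_jW_j(l_0)$ has constant sign. Since the $\mu_j$ are uniformly separated, $\mu_jx_1$ is equidistributed modulo $2\pi$ along this subsequence for almost every $x_1$~\cite[Ch.~1, \S4]{KN}. By \eqref{gauge}, for almost every $l_1$ the numbers $d_j$ take both signs infinitely often.

Let $\mathcal R(\omega)$ be the transfer function of the controller at $i\omega$. It is rational and proper. We may assume $\mathcal R\not\equiv0$, since otherwise a controller started at rest applies no force. On the disc $|\omega-\omega_j|\le1$, write $G=d_j/(\omega_j-\omega)+G_j$. By Lemma~\ref{spec}, $\sup|G_j|\to0$. Hence $\mathcal S_j=\mathcal R/(1-\mathcal RG_j)$ is uniformly bounded and has no zeros on the disc for large $j$. The equation $\mathcal RG=1$ takes the form
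\[
\omega=\omega_j-d_j\mathcal S_j(\omega).
\]
For large $j$ with $d_j\ne0$, Rouch\'e's theorem gives a root $\omega'+i\omega''\ne\omega_j$ within $O(|d_j|)$ of $\omega_j$. This root yields a closed-loop solution proportional to $e^{i\omega't-\omega''t}$.

The function $G_j$ is real on the real axis, and the derivative of $\mathcal S_j$ is bounded near $\omega_j$ by Cauchy's estimate. Taking imaginary parts gives
\[
\omega''\big(1+O(|d_j|)\big)=-d_j\,\frac{\Im\mathcal R(\omega')}{|1-\mathcal R(\omega')G_j(\omega')|^2}.
\]
For large real arguments, $\Im\mathcal R$ has constant sign or vanishes identically. So $\omega''\le0$ for infinitely many $j$, and the corresponding solutions do not decay.
\end{proof}

Finally, we show that the function $\Gamma$ cannot be removed. A {\em locally Lipschitz controller} is a map $\mathcal K:C[0,\infty)\to L^\infty_{\rm loc}[0,\infty)$ with the following property. For all $T$ and $M$ there is $\Lambda$ such that
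\[
\|\mathcal Ky-\mathcal K\tilde y\|_{L^\infty(0,t)}\le\Lambda\|y-\tilde y\|_{C[0,t]}
\]
whenever $t\le T$ and $|y|,|\tilde y|\le M$ on $[0,t]$. Such a controller may be nonlinear, time-varying and infinite-dimensional.

\begin{theorem}\label{nogap}
No locally Lipschitz controller $u=\mathcal Ky$ yields $\xi(t)\to0$ for all initial states of all plants that have $p=q=1$, $h=0$, bounded $C$ and simple spectrum, and satisfy \eqref{H}.
\end{theorem}

\begin{proof}
Regard the complex space $\ell^2$ as a real Hilbert space, and consider
\[
\dot\xi_j=i\omega_j\xi_j+b_ju,\qquad y=\Re\sum_jc_j\xi_j .
\]
The data $(\omega,b,c,\xi(0))$ range over the completely metrizable space $\prod_j[j^2,\infty)\times(\ell^2)^3$. Call a point {\em good} if the $\omega_j$ are distinct and all $b_jc_j\ne0$. Good points form a dense $G_\delta$ set and define plants as in the statement. Suppose that $\xi(t)\to0$ for all of them.

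For $M\in\mathbb N$, let $\mathcal V_M$ be the set of points for which the solution is global and $\sup_t\|\xi(t)\|\le M$. This set is closed. Indeed, the output solves $y=y_0+g*\mathcal Ky$, where the free output $y_0$ and the impulse response $g$ depend continuously on the data, uniformly on finite intervals. By Gronwall's inequality, solutions are unique, and the outputs and inputs converge along any convergent sequence in $\mathcal V_M$. The states then converge coordinatewise, so the bound passes to the limit.

By Baire's theorem, some $\mathcal V_M$ contains a neighborhood of a good point. So there are $j_0$ and $\epsilon\in(0,1)$ with the following property. A point belongs to $\mathcal V_M$ if it agrees with this good point for $j<j_0$ and the tails $j\ge j_0$ of $b$, $c$, $\xi(0)$ have norms at most $3\epsilon$.

Choose a good point of this kind with tails of norm at most $2\epsilon$ and with
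\[
\omega_j\ge(j+1)^2\quad(j\ge j_0),\qquad\xi_{j_0}(0)=\epsilon,\qquad b_{j_0}=\epsilon^2/(2M).
\]
Now insert a new mode after $j_0$, with frequency $\omega_{j_0}$, input coefficient $\epsilon$, output coefficient $0$ and initial value $0$. The new point belongs to $\mathcal V_M$, and its signals $y$ and $u$ are unchanged. The new coordinate equals
\[
\frac{\epsilon}{b_{j_0}}\big(\xi_{j_0}(t)-e^{i\omega_{j_0}t}\epsilon\big).
\]
Since $\xi_{j_0}(t)\to0$, its modulus tends to $2M$. This contradicts the definition of $\mathcal V_M$.
\end{proof}

\section{Conclusion}

The output stabilization problem for the uniform beam with an attached mass has a solution whenever all modes are controllable and observable. It needs no observer, no collocation, and no knowledge of the parameters or of a constant delay. The same scalar linear equation works for all undamped systems with given numbers of inputs and outputs whose large eigenvalues are simple and satisfy a given gap bound.

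These are existence results for exact measurements. The prediction phase amplifies measurement errors strongly, and no robustness to noise is claimed. The decay exponent given by the proof is very small. The best exponent, and the rates attainable with bounded coefficients, are left open.

\end{document}
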